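# How Many Nodes of a Randomly Growing Network Can Be Clustered?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the planted forest model, the communities are $K$ preferential attachment trees with offset $\alpha>-1$, observed together with Erdős–Rényi noise of average degree $d$. The labels cannot be recovered consistently on all $n$ nodes, although they can on certain small sets of central nodes. We ask how large such a set can be when the estimator chooses it from the data, and we determine the exact order $m^*$ of the answer, including logarithmic factors. For any $m\ll m^*$, a polynomial-time algorithm selects $m$ nodes and clusters them consistently. For $m\gg m^*$, no estimator beats blind guessing, whichever $m$ nodes it selects. When $\alpha>0$, we find $m^*=n(d\log d)^{-1-\alpha/2}$. When $\alpha<0$ there are three phases, and the exponent of $m^*$ jumps downward at $d=n^{1/(2+\alpha)}$. The jump disappears if the arrival order is observed. The lower bound rests on an inequality for locating the root of a planted tree that remains useful for trees of linear size.

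## 1 Introduction

In a network formed by growth, some nodes are much easier to classify than others. An early node is surrounded by evidence about its community, while a late node may be tied to its community by a single edge that looks like noise. It is then reasonable to report labels for some of the nodes and to abstain on the rest.

Wang and Xu (2026) made this contrast precise for the planted forest model. They proved that a constant average noise degree already rules out consistent recovery on the whole network. They then obtained consistent recovery on the earliest nodes, on the nodes of highest degree, on the children of the roots and, for linear attachment, on their grandchildren. These sets have size at most of order $n^{1/(2+\alpha)}$, or $\sqrt n\log n$ for the grandchildren.

We optimize over the set itself. An estimator is given a number $m$. It must name $m$ nodes of its own choosing and cluster them, and it is judged on those nodes only. How large can $m$ be?

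Our first contribution is a lower bound that covers every selection rule. We identify an explicit size $m^*$ such that, for $m\gg m^*$, no estimator does better than one that ignores the graph. Our second contribution is a matching algorithm, whose error tends to zero whenever $m\ll m^*$. The best possible error therefore passes from zero to the trivial value at a single scale.

The optimal set depends on the degree distribution. When the degrees have finite variance ($\alpha>0$), one cannot improve on the order of the number of nodes whose degrees stand out from the noise. When the variance is infinite, one can do much better at moderate noise levels by selecting all neighbors of the large hubs. For $\alpha<0$ this advantage is lost abruptly. For example, at $\alpha=-1/2$ the exponent of $m^*$ falls from $2/3$ to $5/12$ as $d$ crosses $n^{2/3}$.

Section 2 defines the problem and states the impossibility result. Section 3 describes the algorithm, and Section 4 gives its guarantee and the resulting phase diagram. All proofs are in the supplementary material.

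### 1.1 Literature Review

The model originates with Crane and Xu (2024), and the closest work is Wang and Xu (2026). Their lower bound exchanges a tree edge with a noise edge at a late node. The first step of ours uses the same ambiguity. The main new difficulty is that many nodes have no such ambiguity, and we must show that an estimator cannot find them. We also use their degree-thresholding rule to initialize our algorithm.

Hajek and Sankagiri (2019) and Ben-Hamou and Velona (2025) study growing networks with a different kind of community structure. Devroye, Lugosi and Maitra (2026) and Bhamidi and Sakanaveeti (2026) find the root of a uniform attachment tree under Erdős–Rényi noise. Classification with a reject option goes back at least to Chow (1970), and Marandon et al. (2022) develop it for clustering in mixture models. We know of no earlier result on the optimal number of clustered nodes in a growing network.

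Planted trees are studied by Massoulié, Stephan and Towsley (2019) and Addario-Berry et al. (2026). Our Lemma 3 uses signed tree counts, as in Mao et al. (2021), and is related in spirit to the cluster expansion of Wee and Mao (2025). It differs by expanding the likelihood ratio around one node only. The search in our algorithm is invasion percolation (Wilkinson and Willemsen, 1983) with degrees as weights. Borgs et al. (2012) used such a search to reach the root of a preferential attachment graph.

## 2 Model and Problem Formulation

### 2.1 Notation

The parameters $K\ge2$ and $\alpha>-1$ are fixed. We put
$$a=1+\alpha,\qquad \beta=\frac1{2+\alpha},\qquad \nu=\frac{a\wedge1}{2},\qquad \gamma=\frac{\beta\nu}{2},$$
so that $a\beta=1-\beta$. We write $x_n\ll y_n$ for $x_n=o(y_n)$, and $[x]$ for the set of positive integers at most $x$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the noise level. An event holds with high probability (w.h.p.) if its probability tends to one.

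### 2.2 Planted Forest Model

We use the random-community version of the model (Wang and Xu, 2026, Definition 3), which is the setting of their impossibility theorem. Nodes are identified with their arrival times.

**Definition 1.** Start with the $K$ edges $\{2k-1,2k\}$, and give both ends of the $k$th edge the label $k$. Each node $t>2K$ attaches to a parent $\mathrm{pa}(t)=u<t$ with probability proportional to the current degree of $u$ plus $\alpha$, and takes the label $\ell(t)=\ell(u)$. Let $\mathbf F_n$ be the forest on $[n]$, and let $n_k$ be the size of community $k$. Let $\mathbf R_n$ be an independent Erdős–Rényi graph with edge probability $\theta=d/n$. We observe $\mathbf G_n=\mathbf F_n\cup\mathbf R_n$ after its nodes have been renamed by a uniformly random permutation.

The parameters $K,\alpha,\theta$ are known. We make the following assumption throughout.

**Assumption 1.** We have $2\le d\le n/2$. If $\alpha\le0$, then either $d\ll n^\beta$ or $d\gg n^\beta$.

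### 2.3 Selective Community Detection Problem

**Definition 2.** An *$m$-selective estimator* is a possibly randomized function of the observed graph that returns a set $\hat V$ of $m$ nodes and a labeling $\hat\ell:\hat V\to[K]$. Its error is
$$\mathrm{err}=\min_\sigma\frac1m\sum_{v\in\hat V}\mathbf 1\{\ell(v)\ne\sigma(\hat\ell(v))\},$$
where $\sigma$ ranges over the permutations of $[K]$.

This is the local misclustering rate of Wang and Xu, evaluated on a set that the estimator supplies. The set must be observable for the optimization to be meaningful. Otherwise one could take the nodes on which a blind guess happens to be right.

Giving one common label to $m\to\infty$ random nodes yields the error $1-\max_k n_k/n+o_p(1)$. By a Pólya urn argument, this has a strictly positive limit. We call it the trivial error.

Define
$$h=\frac{n}{(d\log d)^{1+\alpha/2}}$$
and
$$
m^*=\begin{cases}
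h, & \text{(I)}\quad \alpha>0,\ \text{ or }\ \alpha=0\text{ and }d\gg n^{\beta},\\[2pt]
n\,d^{-(1+\alpha)}, & \text{(II)}\quad \alpha\le0\text{ and }d\ll n^\beta,\\[2pt]
\min\bigl\{(n/d)^{1+\alpha}h^{-\alpha},\ (n/d)^{1/(1+\alpha)}\bigr\}, & \text{(III)}\quad \alpha<0\text{ and }d\gg n^\beta.
\end{cases}\tag{1}
$$

**Theorem 1.** *If $m\le n$ and $m\gg m^*\vee1$, then every $m$-selective estimator satisfies*
$$\mathrm{err}\ \ge\ 1-\max_k\frac{n_k}{n}-o_p(1).$$

**Remark 1.** We sketch the proof, which is in Section S1. Suppose first that the arrival order is revealed. The label of a node can then be predicted only if its older neighbors, suitably weighted, are unevenly spread over the communities. We call such a node informative.

There may be far more than $m^*$ informative nodes, so we also show that those arriving after time $h$ are hard to find. Such a node can have a subtree of size much larger than $\sqrt n$, which obstructs a direct second moment argument. We instead expand the likelihood ratio around the node, and take moments only of the part connected to it. A constant fraction of the leaves serve as decoys.

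### 2.4 Overview of Recovery Guarantees

Here is an informal reading of (1). Node $t$ chooses parent $u$ with probability about $u^{-\beta}t^{\beta-1}$. Hence about $r^{1-\beta}s^\beta$ tree edges join $[r]$ to $[s]$, and they outnumber the noise edges when $\theta r^\beta s^{1-\beta}\ll1$.

Node $t$ has about $(n/t)^\beta$ children, and this number exceeds $\sqrt{d\log d}$ when $t<h$. So degrees identify $[r]$ approximately when $r\ll h$. For the younger end of the edge, we may either require $s\ll h$ or impose no restriction, which corresponds to $s=n$. Maximizing $r^{1-\beta}s^\beta$ gives the three regimes.

1. In regime (I), the best choice is $r\asymp s\approx h$.
2. In regime (II), it is $s=n$: select every neighbor of every hub whose degree is much larger than $d$.
3. In regime (III), no such hub exists. One selects only those neighbors of hubs that are themselves recognizably old.

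## 3 A Three-Stage Algorithm

Estimate the arrival time of a node by
$$\tau(v)=n\,\bigl(\deg_{\mathbf G_n}(v)-d\bigr)_+^{-1/\beta}\in(0,\infty],$$
and let $V(x)=\{v:\tau(v)\le x\}$. The algorithm has integer parameters $r\le s$ and a slowly growing tolerance $\omega$. Put $\omega'=\omega^{2+3/\gamma}$.

### 3.1 Stage I: Anchors

Take the connected components of the graph induced by $V(\omega')$, and keep those that meet $V(\omega)$. These are the anchors. Label them $1,\dots,K$. This is the two-threshold rule of Wang and Xu (2026, Section S2.2).

### 3.2 Stage II: Labeling the Hubs

Call the nodes of $V(\omega r)$ hubs. For each hub $u$, start from the cluster $\{u\}$ and repeatedly add a node of largest degree among the outside neighbors of the cluster. Stop when the cluster meets an anchor, and give $u$ the label of that anchor.

### 3.3 Stage III: Selection

If $s=n$, the candidates are all nodes adjacent to a hub. If $s<n$, they are the nodes of $V(\omega s)$ adjacent to a hub. Give each candidate the Stage II label of any adjacent hub, and return $m$ candidates chosen uniformly at random.

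If the number of anchors is not $K$, or there are fewer than $m$ candidates, the output is arbitrary. The algorithm performs at most $n$ graph searches in Stage II, so it runs in polynomial time.

## 4 Theoretical Analysis

The results of this section are proved in Section S2.

**Theorem 2.** *If $1\le m\ll m^*$, there are deterministic sequences $r,s,\omega$ for which the algorithm of Section 3 satisfies $\mathrm{err}=o_p(1)$.*

Theorems 1 and 2 together show that $m^*$ is the critical size. Substituting a polynomial noise level into (1) gives the phase diagram.

**Corollary 1.** *Let $d=n^\delta$ with $0<\delta<1$. The critical size is $n^{\kappa+o(1)}$, where*
$$
\kappa=\begin{cases}
1-(1+\alpha/2)\delta, & \alpha\ge0,\quad (\alpha,\delta)\neq(0,\tfrac12),\\
1-(1+\alpha)\delta, & \alpha<0,\ \delta<\beta,\\
\min\Bigl\{1-(1-\alpha^2/2)\delta,\ \dfrac{1-\delta}{1+\alpha}\Bigr\}, & \alpha<0,\ \delta>\beta.
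\end{cases}
$$
*If $\kappa<0$, no growing number of nodes can be clustered better than trivially. For every $\alpha<0$, the exponent drops by $|\alpha|/2$ at $\delta=\beta$.*

**Example.** For $\alpha=-1/2$, the exponent is $1-\delta/2$ on $(0,2/3)$, then $1-7\delta/8$ on $(2/3,8/9]$, and finally $2(1-\delta)$ on $[8/9,1)$.

**Remark 2.** The guarantees of Wang and Xu require $d$ to be polynomially smaller than $n^\beta$, and they conjecture that the signal disappears beyond that scale. Corollary 1 shows that polynomially many nodes can still be clustered for every $\delta<1\wedge2\beta$. For $\alpha<0$, their scale has a different role: it is the location of the jump.

Our last result measures the cost of not observing the arrival order.

**Theorem 3.** *Let $\alpha\ne0$, and suppose the estimator is also given the arrival order. Then the conclusions of Theorems 1 and 2 hold with $m^*$ replaced by*
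$$m^\circ=\begin{cases}n/d,&\alpha>0,\\ \min\{nd^{-(1+\alpha)},(n/d)^{1/(1+\alpha)}\},&\alpha<0,\end{cases}$$
*where the algorithm uses the true arrival times in place of $\tau$.*

Thus the arrival order does not change the critical size in regime (II), while for $\alpha>0$ it gains a factor $d^{\alpha/2}(\log d)^{1+\alpha/2}$. The exponent of $m^\circ$ is continuous, so the jump in Corollary 1 is caused by the hidden order.

## 5 Discussion

We have determined how many nodes can be selected and consistently clustered in the random-community planted forest model. Our results do not describe the limiting error when $m\asymp m^*$, nor the window $d\asymp n^\beta$ when $\alpha\le0$. In that window, we expect the answer to depend on the random limiting degrees of the first few nodes. It would also be useful to remove the need to know $\alpha$ and $\theta$, and to choose $m$ from the data for a prescribed error level.

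# Supplementary Material

We let the forest grow forever. Only nodes $t>2K$ have parents. Let $D_u(s)$ be the number of children of $u$ in $[s]$, and put $D_u=D_u(n)$. Let $S_u$ be the subtree of $\mathbf F_n$ formed by $u$ and its descendants. Write $A_{ut}$ for the indicator of the edge $ut$ in $\mathbf G_n$.

We use the Pólya urn representation of preferential attachment (Berger et al., 2014; Sénizergues, 2021). Let $\psi_1=1$, and let $\psi_t\sim\mathrm{Beta}(a,b_t)$, $t\ge2$, be independent, where $b_t=(t-1)a$ for $t\le2K$ and $b_t=t/\beta-2K-a$ for $t\ge2K$. Put $W_t=\prod_{j=2}^t(1-\psi_j)^{-1}$ and $w_t=\psi_tW_t$, so that $W_t=\sum_{u\le t}w_u$. Given $\psi$, the parents are independent, with
$$\mathbb P(\mathrm{pa}(t)=u\mid\psi)=p_{ut}:=\frac{w_u}{W_{t-1}}=\psi_u\prod_{u<j<t}(1-\psi_j).\tag{S.1}$$

Indeed, a new node can find its parent by scanning $j=t-1,t-2,\dots$ and choosing between $j$ and $[j-1]$. The choices made at level $j$ form a Pólya urn with initial weights $a$ and $b_j$. These urns are independent, and de Finetti's theorem gives (S.1). Routine consequences are collected in Section S3.

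## S1 Proofs for Section 2

### S1.1 Proof of Theorem 1

Since $m^*\asymp n$ along any subsequence on which $d$ is bounded, the hypothesis forces $d\to\infty$. Fix $\varepsilon\in(0,1/(2K))$. For $t>2K$ define
$$\rho_t(k)=\sum_{u<t:\ \ell(u)=k}p_{ut},\qquad \tilde\rho_t(k)=\frac1\theta\sum_{u<t:\ \ell(u)=k}p_{ut}A_{ut}.$$
Call $t$ *informative* if $|\tilde\rho_t(k)-\rho_t(k)|>\varepsilon$ for some $k$. Let $\mathcal I$ be the set of informative nodes.

**Step 1: only informative nodes help.** Condition on $\psi$, on $\mathbf G_n$ with its arrival order, on the renaming, and on the randomness of the estimator. This fixes $(\hat V,\hat\ell)$. All possible forests have the same number of edges. By Bayes' rule, the parents are therefore still independent, and $\mathrm{pa}(t)=u$ has probability proportional to $p_{ut}A_{ut}$.

Reveal the parents in order of arrival. Given the earlier ones, $\ell(t)=k$ has probability $\tilde\rho_t(k)/\sum_j\tilde\rho_t(j)$. This is at most $\rho_t(k)+4K\varepsilon$ when $t\notin\mathcal I$.

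For each permutation $\sigma$, the number of $t\in\hat V$ with $\ell(t)=\sigma(\hat\ell(t))$ differs from the sum of the corresponding conditional probabilities by a martingale of variance at most $m$. Since $m\to\infty$, Lemma 7(b) gives
$$1-\mathrm{err}\le\max_k\frac{n_k}n+4K\varepsilon+\frac{|\hat V\cap\mathcal I|}m+o_p(1).\tag{S.2}$$
As $\varepsilon$ is arbitrary, it remains to prove that $|\hat V\cap\mathcal I|=o_p(m)$.

**Step 2: few informative nodes are selected.** Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the ordered weights. Define
$$\Omega_0=\bigl\{C_0^{-1}\le W_j/j^{1-\beta}\le C_0\ \text{ and }\ w_{(j)}\le C_0j^{-\beta}\ \text{ for all }j\bigr\}.$$
Let $O=\{u\in(n/4,n/2]:1\le n\psi_u\le2\}$. Let $J_0$ be the set of childless nodes of $\mathbf F_n$ in $(n/2,n]$ whose parent is in $O$. Put
$$\Omega=\Omega_0\cap\{|O|\ge c_0n,\ |J_0|\ge c_0n\},$$
with $c_0$ as in Lemma 7(c). By Lemma 7, $\liminf_n\mathbb P(\Omega)\to1$ as $C_0\to\infty$. For the rest of Section S1, constants may depend on $\varepsilon$ and $C_0$, and $n$ is large.

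Put $M=2/\beta$ and $t_1=h\vee2K$. Let $\chi=0$ if $d\gg n^\beta$, and $\chi=1$ otherwise. Apply Lemma 1 below to each community, with $s=t$. On $\Omega_0$, it gives
$$\mathbb P(t\in\mathcal I\mid\psi,\mathbf F_{t-1})\le C\iota_t,\qquad \iota_t:=1\wedge\bigl[(\theta t)^{-a}\mathbf 1\{\theta t^{1-\beta}\le C\}+(\theta t)^{-M}\bigr].\tag{S.3}$$

Fix $\eta\in(0,1/4)$. Use (S.3) for $t\le t_1$ and for $t>\eta n$, and use Lemma 2 for the remaining $t$. Since $t_1/n\le Cd^{-1/2}$, summation gives
$$\mathbb E\bigl[|\hat V\cap\mathcal I|\mathbf 1_\Omega\bigr]\le C\sum_{t\le n}\iota_t\Bigl(1\wedge\frac{t_1}t\Bigr)^2+C_\eta\, n(\chi d^{-a}+d^{-M})+Cm(\eta^\beta+d^{-\beta/8}),\tag{S.4}$$
where $C$ does not depend on $\eta$.

We claim that the first two terms are $O(m^*\vee1)$. The second term is $O(1)$ if $d\gg n^\beta$. Otherwise it is $O(nd^{-a})$. This equals $O(m^*)$ in regime (II), and is $O(h)$ when $\alpha>0$.

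The first term is always $O(t_1)$, which suffices in regimes (I) and (II). In regime (III), write
$$s_0=h\wedge\theta^{-1/(1-\beta)},\qquad\text{so that}\qquad m^*=\theta^{-a}s_0^{1-a}.\tag{S.5}$$
Here $a<1$, $t_1=h$ and $\theta s_0\ge1$. The first term is therefore at most $C\theta^{-a}s_0^{1-a}+C/\theta\le Cm^*$.

Divide (S.4) by $m$. Let $n\to\infty$, then $\eta\to0$, and finally $C_0\to\infty$. This shows that $|\hat V\cap\mathcal I|=o_p(m)$. ∎

### S1.2 The Edges to Older Nodes

**Lemma 1.** *Fix $\varepsilon'>0$. On $\Omega_0$, for $2K<t\le s\le n$ and $I\subset[t-1]$,*
$$\mathbb P\Bigl(\Bigl|\sum_{u\in I}w_u(A_{ut}-\theta)\Bigr|>\varepsilon'\theta s^{1-\beta}\Bigm|\psi,\mathbf F_{t-1}\Bigr)\le C(\theta s)^{-a}\Bigl(\frac st\Bigr)^{1-\beta}\mathbf 1\{\theta s^{1-\beta}\le C\}+C(\theta s)^{-M}.$$

*Proof.* We may assume that $\theta s$ exceeds a large constant. Let $y=\varepsilon'\theta s^{1-\beta}$ and $q=3M/\nu$. Call $u$ heavy if $w_u>y/q$.

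There are no heavy nodes unless $y\le qC_0$. In any case, there are at most $Cy^{-1/\beta}$ of them, and their total weight is at most $Cy^{-a}$. The probability that $t$ has a heavy older neighbor is thus at most
$$C\theta y^{-1/\beta}+Cy^{-a}t^{\beta-1}\le C(\theta s)^{-a}(s/t)^{1-\beta}.$$

Suppose that it has none. The heavy indices then contribute at most $C\theta y^{-a}\le Cy(\theta s)^{-a}\le y/3$ to the absolute value of the sum. The parent edge contributes at most $y/q\le y/3$.

What remains comes from the noise edges to non-heavy nodes. It is a sum of independent centered variables bounded by $y/q$. Since $\beta(1+\nu)<1$, its variance satisfies
$$v\le\theta y^{1-\nu}\sum_{j\le s}w_{(j)}^{1+\nu}\le Cy^2(\theta s)^{-\nu}.$$
By Bennett's inequality, it exceeds $y/3$ in absolute value with probability at most $2(3eqv/y^2)^{q/3}\le C(\theta s)^{-M}$. ∎

### S1.3 Late Nodes Are Hidden

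For a tree $S$ with root $o$, define
$$\Psi_S(x)=\sum_{T}x^{e(T)}\prod_{u\in T}\sqrt{c_T(u)!}.$$
The sum is over the subtrees $T\subset S$ that contain $o$. Here $e(T)$ is the number of edges of $T$, and $c_T(u)$ is the number of children of $u$ in $T$.

**Lemma 2.** *For $t_1<t\le n/4$,*
$$\mathbb P(t\in\hat V\cap\mathcal I,\ \Omega)\le C\iota_t\Bigl(\frac{t_1}t\Bigr)^2+Cd^{-M}+C\Bigl(\frac nt\Bigr)^{1-\beta}\Bigl[\chi d^{-a}+\frac mn\Bigl(1+d^{\beta/8}\Bigl(\frac{t_1}t\Bigr)^{\beta/2}\Bigr)\Bigr].$$

*Proof.* We reduce the claim to Lemma 3. Put
$$S=S_t,\quad J=J_0\setminus S,\quad N_0=\frac{c_0n}{10},\quad \zeta=(t/t_1)^{\beta/2},\quad L=d^{\beta/16}.$$
Call $S$ *tame* if $|S|\le c_0n/2$ and $\Psi_S(\zeta/\sqrt{\theta N_0})\le L$.

**Step 1: conditioning.** Let $\mathcal H$ be generated by $\psi$, the set $J$, and the parents of all nodes outside $J\cup\{t\}$. It determines the tree $S$, the event $\Omega$, and $\mathbf F_{t-1}$.

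Changing the parent of $t$, or moving the parents of nodes of $J$ within $O\setminus S$, changes neither $S$ nor $J$. Hence these parents are independent given $\mathcal H$. The parent of $t$ has law $(p_{ut})_u$, and the parent of each node of $J$ has law $q_u\propto w_u\mathbf 1\{u\in O\setminus S\}$.

In particular, Lemma 1 and (S.3) remain valid given $\mathcal H$. By Lemma 4, the event that $\Omega$ holds, $t\in\mathcal I$ and $S$ is not tame has probability at most $C\iota_t(t_1/t)^2$. From now on, we condition on $\mathcal H$ and assume that $\Omega$ holds and $S$ is tame. Then $|J|$ and $|O\setminus S|$ are at least $c_0n/2$. The weights in $O$ are comparable, so $q_u\le C/n$.

**Step 2: decoys.** Let $B=[n]\setminus(S\cup J)$. The *mark* of a node of $S\cup J$ is its adjacency vector $z\in\{0,1\}^B$. Let $\mu$ be the product Bernoulli($\theta$) law. The marks are independent of each other and of all other edges. Their laws are $\mu$ on $S\setminus\{t\}$, $f\mu$ on $J$, and $g\mu$ at $t$, where
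$$f(z)=\frac1\theta\sum_uq_uz_u,\qquad g(z)=\frac1\theta\sum_{u<t}p_{ut}z_u.$$

Let $\mathcal R=\{f\ge1/2\}$ and $\mu'=\mu(\cdot\mid\mathcal R)$. A Chernoff bound gives $\mu(\mathcal R^c)\le e^{-cd}$, so $f\mu\ge\mu'/4$. We may therefore generate the marks on $J$ as follows. Each node is independently declared a *decoy* with probability $1/4$. Decoys receive marks with law $\mu'$, and the other nodes receive marks with law $(4f\mu-\mu')/3$. The set $J'$ of decoys has size at least $N_0$, except with probability $e^{-cn}$.

Replace the law of the marks on $S\setminus\{t\}$ by $\mu'$, and discard the event that the mark of $t$ is outside $\mathcal R$. Since $\mathcal R$ is an increasing event, these changes cost at most $|S|e^{-cd}$ in probability. By Lemma 6(d) and $n/t\le(d\log d)^{1/(2\beta)}$, the expected cost is $O(d^{-M})$.

Also discard the event that the mark of $t$ satisfies $g>\Gamma$, where
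$$\Gamma=1+n^{1-\beta}/W_{t-1}\le C(n/t)^{1-\beta}.$$
By Lemma 1 with $s=n$, this costs at most $C\chi d^{-a}(n/t)^{1-\beta}+Cd^{-M}$.

**Step 3: reduction.** Give the estimator $\mathcal H$, the set $J'$ of arrival times, and the observed name of every node outside $S\cup J'$. The remaining names are assigned uniformly to $S\cup J'$.

The graph on these nodes is a uniformly placed copy of $S$ together with Erdős–Rényi noise. Their marks are independent with law $\mu'$, except at $t$. Restricted to the retained event and to $\{t\in\mathcal I\}$, the mark of $t$ has a sub-probability density $\kappa\le\Gamma$ with respect to $\mu'$, of mass at most $C\iota_t$. All other edges are independent of this graph, these marks and the assignment of names.

Lemma 3 now applies with $k=\lceil4/\beta\rceil$ and $p=\lceil16M/\beta\rceil$. It bounds the remaining probability by
$$\frac{\Gamma m}{N_0}\Bigl(1+\frac{L^2}\zeta\Bigr)+C\iota_t\Bigl(\frac{t_1}t\Bigr)^2+Cd^{-M}.$$
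Adding the discarded probabilities proves the lemma. ∎

The next lemma puts no upper bound on the size of the planted tree.

**Lemma 3.** *Let $S$ be a tree with root $o$, let $N\ge|S|+N_0$, and assume $\theta N_0\ge1$. Let $X:S\to[N]$ be a uniform injection. Let $\mathbf H$ be the union of $X(S)$ and an independent Erdős–Rényi graph on $[N]$ with edge probability $\theta$. Give the nodes i.i.d. marks $Z_v$, independent of $(X,\mathbf H)$. Let $0\le\kappa\le\Gamma$ be a function of a mark, with mean $\iota$.*

*Suppose that $\Psi_S(\zeta/\sqrt{\theta N_0})\le L$ for some $\zeta\ge1$. Then any set $\hat V$ of at most $m$ nodes, computed from $(\mathbf H,Z)$ and independent randomness, satisfies*
$$\mathbb E\bigl[\kappa(Z_{X(o)})\mathbf 1\{X(o)\in\hat V\}\bigr]\le\frac{\Gamma m}{N_0}\Bigl(1+\frac{L^2}\zeta\Bigr)+\iota\bigl(\zeta^{-k}+C_{k,p}L^{-p}\bigr)$$
*for all positive integers $k,p$.*

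*Proof.* For a subtree $T\ni o$, put $b_T=(\theta N_0)^{-e(T)/2}\prod_u\sqrt{c_T(u)!}$. The hypothesis gives
$$\sum_{T:\ e(T)\ge j}b_T\le L\zeta^{-j}.\tag{S.6}$$

Let $\mathbb Q$ be the law under which $\mathbf H$ is pure noise, and let $\xi_e=\theta^{-1}\mathbf 1\{e\in\mathbf H\}-1$. Given $X$, the density of the planted law with respect to $\mathbb Q$ is
$$\prod_{e\in S}(1+\xi_{X(e)})=\sum_{T\ni o}\ \prod_{e\in T}\xi_{X(e)}\prod_{e\in S-T}(1+\xi_{X(e)}).\tag{S.7}$$
Here $S-T$ is the forest obtained by deleting the nodes of $T$. The identity follows by expanding the left side over sets of edges and grouping those sets by the component of $o$.

Fix $T$ and the restriction of $X$ to $S-T$. Let $U=[N]\setminus X(S-T)$, so that $|U|\ge N_0+e(T)+1$. For $v\in U$, let $Y_v$ be the average of $\prod_{e\in T}\xi_{X(e)}$ over the injections $T\to U$ that send $o$ to $v$. Let $\Pi\ge0$ denote the last product in (S.7).

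Under $\mathbb Q$, the variables $\Pi$, $Y_v$ and $Z_v$ are independent, because $\Pi$ and $Y_v$ involve disjoint sets of pairs. Also $\mathbb E_{\mathbb Q}\Pi=1$. Since $Y_v\le Lb_T+(Y_v-Lb_T)_+$, the contribution of $T$ is
$$\frac1{|U|}\sum_{v\in U}\mathbb E_{\mathbb Q}\bigl[\kappa(Z_v)\mathbf 1\{v\in\hat V\}\Pi Y_v\bigr]\le\frac{\Gamma m}{N_0}Lb_T+\iota\,\mathbb E_{\mathbb Q}(Y_v-Lb_T)_+.\tag{S.8}$$
If $T=\{o\}$, then $Y_v=1$ and the left side is at most $\Gamma m/N_0$. By (S.6), the first terms on the right, summed over all other $T$, give at most $\Gamma mL^2/(N_0\zeta)$.

Two injections contribute to $\mathbb E_{\mathbb Q}Y_v^2$ only if they have the same edge set. There are at least $N_0^{e(T)}$ injections, and $T$ has at most $\prod_uc_T(u)!$ automorphisms that fix $o$. As $\mathbb E_{\mathbb Q}\xi_e^2\le1/\theta$, we get $\mathbb E_{\mathbb Q}Y_v^2\le b_T^2$. Hence $\mathbb E_{\mathbb Q}(Y_v-Lb_T)_+\le b_T/L$. By (S.6), the sum of these quantities over $e(T)\ge k$ is at most $\zeta^{-k}$.

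For $1\le e(T)<k$, take an even integer $q\ge p+2$. A $q$-tuple of injections contributes to $\mathbb E_{\mathbb Q}Y_v^q$ only if every edge of its union is covered at least twice. The union then has $j\le qe(T)/2$ edges. It is connected, so it has at most $j$ nodes other than $v$.

There are at most $C_{k,q}|U|^j$ such tuples. Each has expectation at most $\theta^{j-qe(T)}$ in absolute value, since $|\mathbb E_{\mathbb Q}\xi_e^i|\le\theta^{1-i}$ for $i\ge2$. The number of injections is at least $(|U|/k)^{e(T)}$. Therefore
$$\mathbb E_{\mathbb Q}Y_v^q\le C_{k,q}\sum_{j\le qe(T)/2}(\theta|U|)^{j-qe(T)}\le C_{k,q}\,b_T^q.$$
It follows that $\mathbb E_{\mathbb Q}(Y_v-Lb_T)_+\le C_{k,q}b_TL^{1-q}$. By (S.6), these terms sum to at most $C_{k,q}L^{-p}$. ∎

**Lemma 4.** *In the setting of Lemma 2, $\mathbb P(S_t\text{ is not tame})\le C(t_1/t)^2$.*

*Proof.* Lemma 6(d) gives $\mathbb P(|S_t|>c_0n/2)\le C/t^2$. Put $x=\zeta/\sqrt{\theta N_0}$. Since $(n/t_1)^\beta\le\sqrt{d\log d}$, we have
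$$x\le d^{-1/5},\qquad x(n/t)^\beta\le C\zeta^{-1}\sqrt{\log d}.$$

Let $p=4/\beta$, so that $\zeta^{-p}=(t_1/t)^2$. For $v>u>2K$, the event $v\in S_u$ has probability at most $C/u$ and is independent of $S_v$, by Lemma 6(c,d). Lemma 6(b) and a union bound then give, for every $b>0$,
$$\mathbb P\Bigl(\max_{v\in S_u}D_v>b\Bigr)\le C\bigl((n/u)^\beta/b\bigr)^p.\tag{S.9}$$

Call $u$ *big* if some node of $S_u$ has more than $1/(4x)$ children. By (S.9) and the same independence, the expected number of big nodes in $S_t$ is at most
$$C\bigl(x(n/t)^\beta\bigr)^p\le C\zeta^{-p}(\log d)^{p/2}.$$
Thus, except with probability $C\zeta^{-p}$, the tree $S_t$ has at most $d^{1/8}$ big nodes, and all its nodes satisfy $xD_u\le\sqrt{\beta\log d}/10$. Assume both properties.

Write $\Psi(u)=\Psi_{S_u}(x)$. Summing over the set $I$ of children of $u$ that belong to the subtree, we obtain
$$\Psi(u)=\sum_I\sqrt{|I|!}\prod_{v\in I}x\Psi(v)\le\sum_{j\ge0}\frac{z^j}{\sqrt{j!}}\le\sqrt2\,e^{z^2},\qquad z=x\sum_{v:\,\mathrm{pa}(v)=u}\Psi(v).$$
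The last inequality is Cauchy–Schwarz.

We now use induction from the leaves. If $u$ is not big, then $z\le1/2$ and so $\Psi(u)\le2$. If $u$ is big and its big children satisfy $\Psi\le L$, then
$$z\le2xD_u+xLd^{1/8}\le\tfrac15\sqrt{\beta\log d}+1.$$
For large $d$, this gives $\Psi(u)\le d^{\beta/16}=L$. In particular, $\Psi(t)\le L$. ∎

## S2 Proofs for Section 4

### S2.1 Proof of Theorem 2

**Step 1: parameters.** We choose $r,s$ so that, with $m_0=r^{1-\beta}s^\beta$,
$$1\ll r\ll h,\qquad 2r\le s,\qquad (s\ll h\ \text{ or }\ s=n),\qquad \theta r^\beta s^{1-\beta}\to0,\qquad m\ll m_0.\tag{S.10}$$
Let $\epsilon\to0$ sufficiently slowly, and round the following choices to integers.

- In regime (I), take $r=\epsilon h$ and $s=2r$. Here $\theta h=O(1)$.
- In regime (II), take $s=n$ and $r=\epsilon nd^{-1/\beta}$. Here $nd^{-1/\beta}\to\infty$ and $nd^{-1/\beta}=O(h)$.
- In regime (III), take $s=\epsilon s_0$ and $r=\epsilon^{a/2}(\theta s^{1-\beta})^{-1/\beta}$, with $s_0$ as in (S.5). Then $r\ge\epsilon^{-a/2}$. Since $m^*\to\infty$, we have $\theta\to0$ and $\theta s_0\to\infty$, so $r/s=\epsilon^{a/2}(\theta s)^{-1/\beta}\to0$.

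In each case, $m_0$ has the order of $m^*$ times a fixed power of $\epsilon$, and (S.10) holds.

Put $h_0=h\wedge\theta^{-1}$. By (S.10), $r\ll h_0$. Let $\omega\to\infty$ so slowly that every fixed power of $\omega$ is negligible compared with $h_0/r$, with $(\theta r^\beta s^{1-\beta})^{-1}$ and, if $s<n$, with $h/s$. All thresholds used by the algorithm are then $o(h)$, so Lemma 8 applies to them.

**Step 2: anchors.** Lemma 8 and union bounds show that w.h.p.
$$[2K]\subset V(\omega)\subset[\omega^2]\subset V(\omega')\subset[\omega'^2].$$
W.h.p. the last set spans no noise edge, because $\theta\omega'^4\to0$. The members of each community in $[\omega^2]$ form a connected set. Hence w.h.p. there are exactly $K$ anchors, one inside each community, and they cover $[2K]$. We match their labels with the true ones.

Continue the Stage II search from a node $u$ until the cluster meets $[2K]$. Call $u$ *misled* if some added node has no forest edge to the current cluster. On the event just described, every hub that is not misled receives the correct label.

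**Step 3: there are enough candidates.** Given $\psi$, the number of $t\in(s/2,s]$ with $\mathrm{pa}(t)\le r$ is a sum of independent Bernoulli variables. By Lemma 7(a), its mean is at least $(s/2)W_r/W_s=(1/2+o_p(1))m_0$. So this number is at least $m_0/3$ w.h.p.

By Cauchy–Schwarz and Lemmas 6(b) and 8(b), the expected number of these nodes whose parent is not a hub is at most
$$\sum_{u\le r}\|D_u(s)\|_2\,\mathbb P(\tau(u)>\omega r)^{1/2}\le C\omega^{-\gamma/2}m_0.$$

If $s<n$, then $s\le n/2$. The event $\mathcal L_t(\omega s)$ of Lemma 8(b) is then independent of $\mathrm{pa}(t)$ given $\psi$. Hence the expected number of these nodes outside $V(\omega s)$ is at most
$$\sum_{s/2<t\le s}\Bigl\|\sum_{u\le r}p_{ut}\Bigr\|_2\,\mathbb P(\mathcal L_t(\omega s))^{1/2}\le C\omega^{-\gamma/2}m_0.$$
Thus w.h.p. there are at least $m_0/4\ge m$ candidates.

**Step 4: few candidates are wrong.** Consider the adjacent pairs $(u,t)$ in which $u$ is a hub and $t$ is a candidate. A wrong label requires such a pair for which $ut$ is a noise edge or $u$ is misled.

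By Lemma 8(a,c), the expected number of pairs joined by a noise edge is at most
$$C\theta\omega^2rs=C\omega^2\theta r^\beta s^{1-\beta}m_0=o(m_0).$$

Next consider pairs in which $t$ is a child of $u$, and $u>\omega^2r$ or $t>\omega^2s$. By Lemma 6(a), Lemma 8(a,c) and Hölder's inequality, their expected number is at most
$$C\sum_{u>\omega^2r\text{ or }t>\omega^2s}u^{-\beta}t^{\beta-1}\Bigl(1\wedge\frac{\omega r}u\Bigr)^3\Bigl(1\wedge\frac{\omega s}t\Bigr)^3\le\frac{Cm_0}\omega.$$
Each node also has one forest neighbor that is not its child. For $u>\omega^2r$, such pairs number at most $Cr/\omega\le Cm_0/\omega$ in expectation.

By Lemma 5, the expected number of remaining forest pairs in which $u$ is misled is at most
$$\sum_{u\le\omega^2r}\|1+D_u(\omega^2s)\|_2\,\mathbb P(u\text{ is misled})^{1/2}\le C\omega^2m_0\Bigl(\frac{\omega^2r}{h_0}\Bigr)^{\gamma/16}=o(m_0).$$

The fraction of wrongly labeled candidates is therefore $o_p(1)$. By Markov's inequality, the same holds for a uniformly chosen $m$-subset of them. ∎

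**Lemma 5.** *If $v\le ch_0$, then $\mathbb P(v\text{ is misled})\le C(v/h_0)^{\gamma/8}$.*

*Proof.* We may assume $v>2K$. Let $f(y)=y^{3/4}h_0^{1/4}$, and consider the scales $s_i=2^{-i}v\ge1$, $i\ge0$. Define two events.

- $E_1$: every $y$ that is $v$ or an ancestor of $v$ satisfies $\tau(y)\le f(y)$.
- $E_2$: for no $i$ is there a noise edge $xz$ such that $\tau(x),\tau(z)\le f(s_i)$ and $x$ is joined to $v$ by a forest path inside $(s_i/2,n]$. The case $x=v$ is included.

We first show that $v$ is not misled on $E_1\cap E_2$. Suppose otherwise. Let $z$ be the first added node with no forest edge to the cluster. It has a noise edge to some node $x$ of the cluster.

Before $z$ is added, the cluster is a subtree of the forest that contains $v$ and avoids $[2K]$. Its oldest node $y'$ is $v$ or an ancestor of $v$, and $\mathrm{pa}(y')$ is available to the search. By $E_1$, any node added while $y'$ is the oldest has $\tau\le\tau(\mathrm{pa}(y'))\le f(y')$.

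Let $y$ be the oldest node just after $x$ joined the cluster. Then $\tau(x)\le f(y)$, by $E_1$ if $x=y$ and by the preceding observation otherwise. Also $\tau(z)\le f(y)$, because the oldest node only becomes older. The forest path from $v$ to $x$ lies in $[y,n]$. Choosing $i$ with $s_i/2<y\le s_i$ contradicts $E_2$.

It remains to bound the probabilities. Since $v\le n/2$, the ancestors of $v$ are independent of the events $\mathcal L_y(\cdot)$ given $\psi$. Lemmas 6(c) and 8(b), with Cauchy–Schwarz, yield
$$\mathbb P(E_1^c)\le C(v/h_0)^{\gamma/4}+\sum_{y<v}\frac Cy(y/h_0)^{\gamma/8}\le C(v/h_0)^{\gamma/8}.$$

For $E_2$, sum Lemma 8(c) over the possible paths from $v$ to $x$. By Lemma 6(c) and Cauchy–Schwarz, a given pair $(x,z)$ with $x\ne v$ violates $E_2$ at scale $i$ with probability at most
$$\frac{C\theta}{s_i}\,\mathbb P\bigl(\mathcal E_x(f(s_i))\bigr)^{1/4}\,\mathbb P\bigl(\mathcal E_z(f(s_i))\bigr)^{1/4}.$$
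Sum over $x$ and $z$ using Lemma 8(a), and add the case $x=v$. This gives
$$\mathbb P(E_2^c)\le C\theta\sum_i\Bigl(\frac{f(s_i)^2}{s_i}+f(s_i)\Bigr)\le C(v/h_0)^{1/2}.\qquad∎$$

### S2.2 Proof of Theorem 3

Inequality (S.2) holds even if the estimator knows the arrival order. By (S.3),
$$\mathbb E\bigl[|\mathcal I|\mathbf 1_{\Omega_0}\bigr]\le C\sum_{t\le n}\iota_t.$$
The sum is $O(1/\theta)$ if $a>1$. If $a<1$, it is $O\bigl(\theta^{-a}(n\wedge\theta^{-1/(1-\beta)})^{1-a}\bigr)$. Both bounds are $O(m^\circ)$, which proves the impossibility statement.

For the algorithm, set $\tau(v)=v$, and let the search add the oldest available node. Lemma 8 then holds trivially for all $s$, with $\mathcal E_u(s)=\{u\le s\}$ and $\mathcal L_u(s)=\{u>s\}$. So the proof of Theorem 2 applies with $h$ replaced by $n$. For $\alpha>0$, take $r=\epsilon/\theta$ and $s=2r$. For $\alpha<0$, use the choices of regimes (II) and (III). ∎

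## S3 Technical Lemmas

**Lemma 6.** *Fix $p\ge1$.*

*(a) For $u<t$, we have $\|\psi_u\|_p\le C/u$, $\ \|p_{ut}\|_p\le Cu^{-\beta}t^{\beta-1}$, and $\mathbb E\,p_{ut}^{-\nu}\le C(u^{-\beta}t^{\beta-1})^{-\nu}$.*

*(b) For $u\le s$, we have $\|D_u(s)\|_p\le C(s/u)^\beta$. If $D'_u$ counts the children of $u$ in $(n/2,n]$, then $\mathbb P(D'_u\le x)\le C(x(u/n)^\beta)^\nu$ for $x\ge1$.*

*(c) Given $\psi$, the probability that $u<v$ is an ancestor of $v$ has $L^2$ norm at most $C/u$. Given $\psi$, the probability that two distinct nodes are joined by a forest path inside $(s,n]$ has $L^2$ norm at most $C/s$.*

*(d) For $u>2K$, the tree $S_u$ is independent of $\mathbf F_u$, and $\mathbb E|S_u|^2\le C(n/u)^2$.*

*Proof.* (a) For fixed $q>-a$, the Beta moments satisfy $\mathbb E\psi_j^q\asymp j^{-q}$ and
$$\mathbb E(1-\psi_j)^q=1-q(1-\beta)/j+O(j^{-2}).$$
Multiply these estimates according to (S.1).

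(b) Given $\psi$, $D_u(s)$ is a sum of independent Bernoulli variables with mean $\Lambda=\sum_{t\le s}p_{ut}$. Its conditional $p$th moment is at most $C(1+\Lambda^p)$. Now apply (a) and Minkowski's inequality.

For the second claim, we may assume $u\le n/2$. The conditional mean $\Lambda'$ of $D'_u$ is at least $np_{un}/2$, and
$$\mathbb P(D'_u\le x\mid\psi)\le\mathbf 1\{\Lambda'\le2x\}+e^{-\Lambda'/8}\le C(x/\Lambda')^\nu.$$
Take expectations and use (a).

(c) The claims are trivial for $u\le2K$ and for $s<2K$, respectively. In the scanning description of (S.1), an ancestral line that reaches level $j>2K$ stops there with probability $\psi_j$. It does so independently of any line that it has not yet met.

The first probability is therefore $\psi_u$. Two nodes $u<v$ are joined inside $(s,n]$ only if $u>s$ is an ancestor of $v$, or their lines first meet at some $j\in(s,u)$. The second probability is thus at most $\psi_u\mathbf 1\{u>s\}+\sum_{j>s}\psi_j^2$.

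(d) The total attachment weight is deterministic, so the growth of $S_u$ does not depend on $\mathbf F_u$. The weights of $S_u$ and of its complement form a Pólya urn with increments $1/\beta$. Hence $|S_u|-1$ is binomial with $n-u$ trials and a $\mathrm{Beta}(1-\beta,\beta b_u)$ success probability. ∎

**Lemma 7.** *(a) Almost surely, $W_t/t^{1-\beta}$ has a finite positive limit, and $\sup_jj^\beta w_{(j)}<\infty$.*

*(b) Almost surely, $\rho_t(k)$ and $n_k/n$ converge to the same limit.*

*(c) There is $c_0>0$ such that $|O|\ge c_0n$ and $|J_0|\ge c_0n$ w.h.p.*

*Proof.* (a) The variables $-\log(1-\psi_j)$ are independent, with means $(1-\beta)/j+O(j^{-2})$ and variances $O(j^{-2})$. This gives the limit.

Fix $p>1/\beta$. By the strong law, $\sup_ss^{-1}\sum_{u\le s}(u\psi_u)^p<\infty$ almost surely. Summing over dyadic blocks gives $\sum_{u>s}w_u^p=O(s^{1-p\beta})$ almost surely. At least $s$ of the $2s$ largest weights have index greater than $s$. Hence $w_{(2s)}=O(s^{-\beta})$.

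(b) Given $\psi$ and the past, $\ell(t)=k$ has probability $\rho_t(k)$, and
$$\rho_{t+1}(k)=(1-\psi_t)\rho_t(k)+\psi_t\mathbf 1\{\ell(t)=k\}.$$
So $\rho_t(k)$ is a bounded martingale. The strong law for martingale differences shows that $n_k/n$ has the same limit.

(c) The variables $u\psi_u$ are independent and converge in law to a Gamma variable. Therefore $|O|\ge c_1n$ w.h.p., for some $c_1>0$. By (a), w.h.p. $p_{uj}\ge1/(5n)$ for all $u\in O$ and $j\in(n/2,n]$.

Consider the last $\eta n$ nodes, where $\eta=c_1/24$. By conditional independence, w.h.p. at least $c_1\eta n/6$ of them have a parent in $O$. By (a), w.h.p. at most $2\eta^2n$ nodes have a parent among them. Hence $|J_0|\ge c_1\eta n/12$ w.h.p. ∎

**Lemma 8.** *For each $p\ge1$ there are $c,C>0$ such that the following hold for $1\le s,s'\le ch$.*

*(a) The event $\mathcal E_u(s)=\{D_u+\deg_{\mathbf R_n}(u)+4\ge d+(n/s)^\beta\}$ contains $\{\tau(u)\le s\}$ and has probability at most $C(s/u)^p$.*

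*(b) There is an event $\mathcal L_u(s)\supset\{\tau(u)>s\}$ of probability at most $C(u/s)^\gamma$ that is determined by $\mathbf R_n$ and the parents of the nodes in $(n/2,n]$.*

*(c) For a fixed, possibly empty, path $P$ and distinct nodes $x,z$,*
$$\mathbb P\bigl(P\subset\mathbf F_n,\ xz\in\mathbf R_n,\ \tau(x)\le s,\ \tau(z)\le s'\bigm|\psi\bigr)\le\theta\,\mathbb P(P\subset\mathbf F_n\mid\psi)\,\mathbb P\bigl(\mathcal E_x(s)\cap\mathcal E_z(s')\bigm|\psi\bigr).$$
*The same holds if the condition $xz\in\mathbf R_n$ and the factor $\theta$ are both omitted.*

*Proof.* We use the following consequence of Bernstein's inequality. For each $q$, if $y/\sqrt{d\log d}$ is large enough, then a binomial variable of mean at most $d$ deviates from its mean by $y$ with probability at most
$$2e^{-y^2/(2d+2y)}\le Cy^{-q}.\tag{S.11}$$
Put $b=(n/s)^\beta\ge c^{-\beta}\sqrt{d\log d}$, and take $c$ small.

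(a) We have $b\ge12$. The event therefore requires $D_u\ge b/3$ or $\deg_{\mathbf R_n}(u)\ge d+b/3$. Apply Lemma 6(b) and (S.11), both with exponent $p/\beta$.

(b) Let $\mathcal L_u(s)$ be the event that fewer than $d+b$ nodes are either noise neighbors of $u$ or children of $u$ in $(n/2,n]$. We may assume $u\le s$. Put $x=8(n/\sqrt{us})^\beta\ge8b$. Lemma 6(b) gives $\mathbb P(D'_u\le x)\le C(u/s)^\gamma$.

Given a forest with $D'_u>x$, the count dominates $\lceil x\rceil+\mathrm{Bin}(n-1-\lceil x\rceil,\theta)$. Since $\theta\le1/2$, this variable has mean at least $d+b+x/4$. By (S.11), it falls below $d+b$ with probability at most $Cx^{-\nu}\le C(u/s)^\gamma$.

(c) The event $\{P\subset\mathbf F_n,\ xz\in\mathbf R_n\}$ prescribes certain parents and one noise edge. These account for at most two children and one noise neighbor of each of $x$ and $z$.

Delete these variables from the counts that define $\mathcal E_x(s)$ and $\mathcal E_z(s')$. Because of the added constant $4$, the resulting smaller events still occur whenever the event on the left does. Given $\psi$, they are independent of the prescribed variables. The inequality follows. ∎
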